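\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Clip}{\operatorname{Clip}}
\newcommand{\priv}{\mathrm{priv}}

\title{A Short Proof of the Improved Rate for Differentially Private\\ Nonconvex-Strongly-Concave Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit finite sum nonconvex-strongly-concave minimax optimization under $(\epsilon,\delta)$-Differential Privacy (DP). The main result of Zhang et al.\ (2025) is that, with $n$ samples in dimension $d$, one can privately find a point where the value function has expected gradient norm $\tilde O\big((d\log\frac1\delta)^{1/3}/(n\epsilon)^{2/3}\big)$. We give a short proof of this guarantee, with explicit constants and no hidden logarithms, by way of a simpler algorithm. It has a single loop and caps the step length in both variables. The error of its private gradient estimate is then a Gaussian autoregression that does not depend on the trajectory, and the rate follows by summing one deterministic inequality. The only outside tool is the standard privacy accounting for Gaussian noise.
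\end{abstract}

\section{Introduction}

Adversarial training, AUC maximization and policy evaluation all lead to problems of the form $\min_x\max_y L(x,y)$, where $L$ is an average over records that may be sensitive. Differential Privacy \citep{dwork2006} limits what the solution reveals about any one record. When $L$ is nonconvex in $x$ and strongly concave in $y$ (the NC-SC setting), the usual goal is a private point at which $\Phi(x)=\max_yL(x,y)$ has a small gradient.

\citet[Theorems 5 and 6]{zhang2025} give the rate $\tilde O(d^{1/3}/(n\epsilon)^{2/3})$ for this task. Their algorithm, PrivateDiff Minimax, uses an inner solver for $y$, periodic restarts, three noise scales and four clipping parameters. Its analysis needs a stability theorem for the inner solver \citep{hardt2016}, a high-probability bound on its last iterate \citep{rakhlin2012}, and an argument that absorbs step-dependent noise into the descent of $\Phi$. We show that all of this can be dropped.

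\begin{enumerate}
\item We prove the same rate for a single-loop method with one noise scale and one integer parameter (Theorems \ref{thm:privacy} and \ref{thm:utility}). The utility proof consists of an exact formula for the estimation error and one deterministic inequality, Lemma \ref{lem:step}.
\item The bound has no extra logarithmic factors and no failure event. It also controls the distance from the released $y$ to the best response.
\item The proof carries over to mini-batches, with fewer gradient evaluations than PrivateDiff Minimax (Theorem \ref{thm:batch}).
\end{enumerate}

What we prove is the privacy and accuracy guarantee of \citet{zhang2025}, under the hypotheses that their proof uses (Remark \ref{rem:hyp}). We do not prove it for their algorithm as printed. Section \ref{sec:explore} explains why the algorithm has to be changed.

\section{Related Work}

\paragraph{DP Minimax Optimization.}
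\citet{yang2022dp} analyze noisy gradient descent ascent for convex-concave and Polyak--\L ojasiewicz losses. After \citet{zhang2025}, the work closest to ours is \citet{xu2026a}. They reach the same rate for the stronger goal of second-order stationarity, assuming Lipschitz Hessians. They already track both partial gradients with a private recursive estimator and normalize the descent step, and we do the same. Their method also has periodic refreshes, an inner ascent routine and an escape phase. \citet{xu2026b} obtain the rate for distributionally robust objectives by rewriting them as minimization problems.

\paragraph{DP Nonconvex Minimization.}
Without the variable $y$, the rate is due to \citet{tran2022}, \citet{arora2023} and \citet{murata2023}, who all use the low sensitivity of gradient differences. Our estimator is the recursive momentum of \citet{cutkosky2019}, which was made private by \citet{wang2023}. Its full-batch form with normalized steps is described as motivation in Section 4 of \citet{tran2022}. We claim no novelty for it.

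\paragraph{Nonconvex Minimax Optimization.}
The basic properties of $\Phi$ are in \citet{lin2020}. Recursive estimators for both variables appear in \citet{luo2020} and \citet{huang2022}. \citet{gao2026} combine a normalized descent step with an ordinary projected ascent step. We take the potential $\Phi+(\Phi-L)$ from the family used by \citet{yang2020} and \citet{yang2022fast}, and we treat the normalized step as in \citet{cutkosky2020}. Our addition is to cap the projected ascent step as well, and to show that the potential still decreases up to an error linear in the gradient error. This separates the privacy noise from the optimization.

\section{Preliminaries}

\subsection{Differential Privacy}

Two datasets in $\mathcal Z^n$ are neighbors if they differ in one record. The sensitivity of a vector-valued function $q$ is the supremum of $\|q(D)-q(D')\|$ over neighbors. All norms are Euclidean.

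\begin{definition}[\citealp{dwork2006,mironov2017}]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in S)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in S)+\delta$ for all neighbors $D,D'$ and all events $S$. For $\alpha>1$, it is $(\alpha,\tau)$-RDP if the R\'enyi divergence of order $\alpha$ between $\mathcal A(D)$ and $\mathcal A(D')$ is at most $\tau$ for all neighbors.
\end{definition}

Both properties are preserved by post-processing.

\begin{lemma}[\citealp{mironov2017}]\label{lem:rdp}
(a) Adding $\mathcal N(0,\sigma^2I)$ to a function of sensitivity $S$ is $(\alpha,\alpha S^2/(2\sigma^2))$-RDP.
(b) If each of $T$ mechanisms is $(\alpha,\tau)$-RDP for every value of the earlier outputs, then together they are $(\alpha,T\tau)$-RDP.
(c) An $(\alpha,\tau)$-RDP algorithm is $(\tau+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP for every $\delta\in(0,1)$.
\end{lemma}

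The next result is needed only for the mini-batch variant.

\begin{lemma}[Subsampling, \citealp{bun2018}]\label{lem:sub}
Suppose $\tau,\frac mn\in(0,0.1]$ and $\log\frac nm\ge3\tau(2+\log_2\frac1\tau)$. Let a mechanism on $m$ records be $(\alpha,\alpha\tau)$-RDP for all $\alpha>1$. Running it on a uniformly random set of $m$ out of $n$ records is $(\alpha,13(\frac mn)^2\alpha\tau)$-RDP for $1<\alpha<\frac1{4\tau}\log\frac nm$.
\end{lemma}

\subsection{Minimax Optimization}

Let $\Y\subset\R^{d_2}$ be compact and convex with diameter $\Lambda$, and let $\Pi_\Y$ be the projection onto it. Write $w=(x,y)\in\R^{d_1}\times\Y$ and $d=\max\{d_1,d_2\}$. For a dataset $D=(z_1,\dots,z_n)$ and a differentiable loss $f$, put
\[
L(w)=\frac1n\sum_{i=1}^nf(w;z_i),\qquad \Phi(x)=\max_{y\in\Y}L(x,y),\qquad y^*(x)=\arg\max_{y\in\Y}L(x,y).
\]
Fix a data-independent starting point $w_0=(x_0,y_0)$ and public constants $G>0$ and $\ell\ge\mu>0$. Let $\kappa=\ell/\mu$.

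\begin{assumption}\label{as:sc}
For each $x$, the function $L(x,\cdot)$ is $\mu$-strongly concave on $\Y$.
\end{assumption}
\begin{assumption}\label{as:lip}
For all $i$ and $w$, $\|\nabla f(w;z_i)\|\le G$.
\end{assumption}
\begin{assumption}\label{as:smooth}
For all $i$, the map $w\mapsto\nabla f(w;z_i)$ is $\ell$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:gap}
The initial gap is finite: $\Phi(x_0)-\inf\Phi\le\Delta$.
\end{assumption}

\begin{remark}\label{rem:hyp}
These are the hypotheses used by \citet{zhang2025}, with $G^2=G_x^2+G_y^2$ in their notation. They word smoothness for $L$ in each variable separately. Their proof uses it jointly and for individual losses, when it bounds $\nabla_{xy}f$ to show that clipping is inactive, so we state it in that form, as do \citet{xu2026a}. Assumption \ref{as:gap} is imposed inside the proof of their Theorem 6 (see also Remark \ref{rem:M}). We do not need their variance assumption or their upper bound on $f$.
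\end{remark}

The following facts are standard \citep{lin2020}. We include the short proof in Appendix \ref{sec:proofs}.

\begin{lemma}\label{lem:phi}
Under Assumptions \ref{as:sc} and \ref{as:smooth}, $\Phi$ is differentiable and $\nabla\Phi(x)=\nabla_xL(x,y^*(x))$. For $y\in\Y$, $r=\|y-y^*(x)\|$ and $s\in\R^{d_1}$,
\begin{gather}
\|\nabla_xL(x,y)-\nabla\Phi(x)\|\le\ell r,\qquad \langle\nabla_yL(x,y),\,y^*(x)-y\rangle\ge\mu r^2,\label{eq:basic}\\
\Phi(x+s)\le\Phi(x)+\langle\nabla\Phi(x),s\rangle+\kappa\ell\|s\|^2.\label{eq:phi}
\end{gather}
\end{lemma}

\section{A Preliminary Look at PrivateDiff Minimax}\label{sec:explore}

Two estimates in the appendix of \citet{zhang2025} fail as printed. The examples below take $\Y=[-1,1]$ and $z\in\{\pm1\}$, and use the notation of that paper. They motivate our design, but no later proof depends on them.

\paragraph{Sensitivity.}
The sensitivity of the gradient estimate is computed with the output of the inner solver held fixed. That output is not yet perturbed and depends on the data. Take $f=y\sin x+zy-\frac{y^2}{2n}$, $x_0=0$, $C_1=1$, a full batch of odd size $n$, and neighbors with $\sum_iz_i=\pm1$. The inner solver returns $y_1=\pm1$, so the first estimate is $\pm1$. It changes by $2$, whereas the claimed sensitivity is $2/n$. In a run of one round with fixed $(\epsilon,\delta)$, the sign of the released $x_1$ identifies the dataset with probability tending to one as $n\to\infty$. Thus their Theorem 5 cannot hold with absolute constants.

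\paragraph{Clipping.}
The difference $\nabla_xf(x_r,y^*(x_r);z_r^j)-\nabla_xf(x_{r-1},y^*(x_{r-1});z_{r-1}^j)$ is bounded by a multiple of $\|x_r-x_{r-1}\|$, although its two terms use different records. For $f=z\sin x-y^2/2$, $x_r=x_{r-1}=0$ and opposite records, the difference has norm $2$.

\medskip
We therefore evaluate gradients only at points that are already private, and take each difference on a single record.

\section{The Improved Rate via Capped Descent Ascent}

\noindent\textbf{Main Idea:}
Suppose both variables move by $O(1/k)$ per round, and let $\beta=1-1/k$. Then each record contributes $O(1/k)$ to $\nabla L(w_t)-\beta\nabla L(w_{t-1})$. We can release $k^2$ of these increments with the noise level needed for a single gradient. Their discounted sum recovers $\nabla L(w_t)$, with the noise enlarged by a factor $\sqrt k$. Meanwhile, $k^2$ steps of length about $1/k$ reduce the average gradient norm to $O(1/k)$ plus the estimation error. Balancing $1/k$ against $\sqrt{kd}/(n\epsilon)$ gives the rate.

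\medskip
\noindent\textbf{Algorithm Layout:}
Let $\Clip(a,C)=a\min\{1,C/\|a\|\}$. Given a point $w=(x,y)$, a gradient estimate $v=(v^x,v^y)$ and a cap $\gamma>0$, define
\begin{equation}\label{eq:step}
\mathrm{Step}(w,v)=\Big(x-\eta\frac{v^x}{\|v^x\|},\ \ y+\Clip\big(\Pi_\Y(y+v^y/\mu)-y,\ \gamma\big)\Big),\qquad\eta=\frac{\gamma}{4\kappa},
\end{equation}
where $x$ stays fixed if $v^x=0$. The new $y$ lies in $\Y$ by convexity, and the step has squared length at most $\eta^2+\gamma^2\le2\gamma^2$. For $\epsilon>0$ and $\delta\in(0,1)$, put
\[
\lambda=\log\frac1\delta+\epsilon,\qquad\rho=\frac{\sqrt{d\lambda}}{n\epsilon}.
\]

\begin{algorithm}[ht]
\caption{Capped Descent Ascent}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Dataset $D$, starting point $w_0$, privacy parameters $\epsilon,\delta$, integer $k\ge1$.
\STATE Set $T=k^2$, $\beta=1-\frac1k$, $\gamma=\frac G{2\ell k}$, $\sigma=\frac{G\sqrt{32\lambda}}{n\epsilon}$, $v_0=0$ and $w_1=w_0$.
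\FOR{$t=1,\dots,T$}
\STATE $q_t=\frac1n\sum_{i=1}^n\Clip\big(\nabla f(w_t;z_i)-\beta\nabla f(w_{t-1};z_i),\ 2G/k\big)$.
\STATE $v_t=\beta v_{t-1}+q_t+\xi_t$, with fresh noise $\xi_t\sim\mathcal N(0,\sigma^2I_{d_1+d_2})$.
\STATE $w_{t+1}=\mathrm{Step}(w_t,v_t)$.
\ENDFOR
\RETURN $(x^\priv,y^\priv)=w_t$ for a uniformly random $t\in\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:privacy}
For every differentiable loss and every $k\ge1$, Algorithm \ref{alg:main} is $(\epsilon,\delta)$-DP.
\end{theorem}

\begin{theorem}\label{thm:utility}
Under Assumptions \ref{as:sc}--\ref{as:gap}, Algorithm \ref{alg:main} with $k=\lceil\rho^{-2/3}\rceil$ satisfies
\[
\E\Big[\|\nabla\Phi(x^\priv)\|+\ell\,\|y^\priv-y^*(x^\priv)\|\Big]\le\kappa\Big(152\,G+8\ell\Lambda+\frac{8\ell\Delta}G\Big)\rho^{2/3}.
\]
In particular, for $\epsilon\le\log\frac1\delta$,
\[
\E\|\nabla\Phi(x^\priv)\|=O\bigg(\frac{(d\log\frac1\delta)^{1/3}}{(n\epsilon)^{2/3}}\bigg),
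\]
where the constant depends only on $G,\ell,\mu,\Lambda$ and $\Delta$.
\end{theorem}

These two theorems give the main result. Since \citet{zhang2025} work with mini-batches, we also record that version.

\begin{theorem}\label{thm:batch}
Let $\max\{k,\,n\sqrt\epsilon/k\}\le m\le n/10$. In Algorithm \ref{alg:main}, replace $\sigma$ by $4\sigma$ and average each $q_t$ over a fresh uniformly random set of $m$ records. Then Theorem \ref{thm:privacy} still holds, and Theorem \ref{thm:utility} holds with its bound multiplied by $4$.
\end{theorem}

\begin{remark}
This variant evaluates $2mk^2$ gradients. For $m>n/10$, the full batch costs at most a constant factor more. Up to constants and logarithms, \citet{zhang2025} use $k^2$ outer rounds, $k^2$ inner steps per round, and a batch of size $m\approx k^2$ subject to $m\gtrsim n\sqrt{\epsilon/k}$. Such a batch meets our lower bound on $m$ up to the same factors, and their total is about $mk^4$ gradients.
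\end{remark}

\section{Conclusions}

Capping the steps in both variables splits private NC-SC optimization into two independent tasks: tracking a gradient along a slowly moving path, and descending with inexact gradients. Each has a short proof, and together they give the rate $O(\rho^{2/3})$. The argument leaves open the gap to the lower bound of order $\rho$ discussed by \citet{zhang2025}, and we have not optimized the dependence on $\kappa$.

\appendix
\section{Proofs of Theorems}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:privacy}}

The output is a post-processing of the vectors $q_t+\xi_t$. Those released before round $t$ determine $w_t$ and $w_{t-1}$. Given them, $q_t$ has sensitivity at most $4G/(kn)$ because of the clipping. By Lemma \ref{lem:rdp}(a) and (b), the $k^2$ rounds together are $(\alpha,\tau)$-RDP with
\[
\tau=k^2\cdot\frac{\alpha}{2\sigma^2}\Big(\frac{4G}{kn}\Big)^2=\frac{\alpha\epsilon^2}{4\lambda}.
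\]
Take $\alpha=1+2\lambda/\epsilon$. Then
\[
\tau+\frac{\log(1/\delta)}{\alpha-1}=\frac\epsilon2+\frac\epsilon2\cdot\frac{\epsilon/2+\log(1/\delta)}{\lambda}\le\epsilon,
\]
and Lemma \ref{lem:rdp}(c) applies. \qed

\subsection{Proof of Theorem \ref{thm:utility}}

\begin{proof}[Proof of Lemma \ref{lem:phi}]
Write $y^*=y^*(x)$ and $g=\nabla_xL(x,y^*)$. Smoothness gives $\|\nabla_xL(x,y)-g\|\le\ell r$. Optimality of $y^*$ gives $\langle\nabla_yL(x,y^*),y-y^*\rangle\le0$. With strong concavity, this yields the second inequality in \eqref{eq:basic} and also $L(x,y)\le\Phi(x)-\frac\mu2r^2$. Hence, for every $y\in\Y$,
\[
L(x+s,y)\le\Phi(x)-\tfrac\mu2r^2+\langle g,s\rangle+\ell r\|s\|+\tfrac\ell2\|s\|^2\le\Phi(x)+\langle g,s\rangle+\kappa\ell\|s\|^2,
\]
using $\ell r\|s\|-\frac\mu2r^2\le\frac{\kappa\ell}2\|s\|^2$. Maximize over $y$. In the other direction, $\Phi(x+s)\ge L(x+s,y^*)\ge\Phi(x)+\langle g,s\rangle-\frac\ell2\|s\|^2$. So $\nabla\Phi(x)=g$ and \eqref{eq:phi} holds.
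\end{proof}

Define the potential $V(x,y)=2\Phi(x)-L(x,y)$. It satisfies $V\ge\inf\Phi$ and $V(w_0)\le\Phi(x_0)+G\Lambda$.

\begin{lemma}\label{lem:step}
Let $w=(x,y)\in\R^{d_1}\times\Y$, let $v$ be any vector, and let $w'=\mathrm{Step}(w,v)$. Then
\[
\|\nabla\Phi(x)\|+\ell\|y-y^*(x)\|\le4\kappa\Big(\frac{V(w)-V(w')}\gamma+3\|v-\nabla L(w)\|+2\ell\gamma\Big).
\]
\end{lemma}

\begin{proof}
Put $g=\nabla\Phi(x)$, $r=\|y-y^*(x)\|$, $E=\|v-\nabla L(w)\|$ and $(s,u)=w'-w$. Gradients of $L$ are taken at $w$. By \eqref{eq:phi} and the smoothness of $L$,
\begin{equation}\label{eq:expand}
V(w')-V(w)\le\langle2g-\nabla_xL,s\rangle-\langle\nabla_yL,u\rangle+\tfrac32\ell\gamma^2,
\end{equation}
since the quadratic terms total at most $2\kappa\ell\eta^2+\ell\gamma^2\le\frac32\ell\gamma^2$.

\emph{The step in $x$.} By \eqref{eq:basic}, the vector $2g-\nabla_xL$ is within $2\ell r+E$ of $v^x$, and $\|v^x\|\ge\|g\|-\ell r-E$. Since $\langle v^x,s\rangle=-\eta\|v^x\|$ and $\|s\|\le\eta$,
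\begin{equation}\label{eq:x}
\langle2g-\nabla_xL,s\rangle\le-\eta\|g\|+3\eta\ell r+2\eta E.
\end{equation}

\emph{The step in $y$.} We have $u=\Clip(h,\gamma)$, where $h=\Pi_\Y(y+v^y/\mu)-y$ maximizes $\langle v^y,h\rangle-\frac\mu2\|h\|^2$ over $\Y-y$. Compare $h$ with the vector of length $b=\max\{r-E/\mu,0\}$ that points from $y$ toward $y^*(x)$. This vector lies in $\Y-y$, and by \eqref{eq:basic} its inner product with $v^y$ is at least $b(\mu r-E)=\mu b^2$. Therefore
\[
\langle v^y,h\rangle\ge\tfrac\mu2\big(\|h\|^2+b^2\big).
\]
If $\|h\|\ge\gamma$, then $\langle v^y,u\rangle=\frac\gamma{\|h\|}\langle v^y,h\rangle\ge\mu\gamma b$. Otherwise $u=h$, and $\langle v^y,u\rangle\ge\frac\mu2b^2\ge\mu\gamma b-\frac\mu2\gamma^2$. In both cases, $\mu b\ge\mu r-E$ and $\|u\|\le\gamma$ give
\begin{equation}\label{eq:y}
\langle\nabla_yL,u\rangle\ge\mu\gamma r-2\gamma E-\tfrac\mu2\gamma^2.
\end{equation}

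Insert \eqref{eq:x} and \eqref{eq:y} into \eqref{eq:expand}. As $\mu\gamma=4\eta\ell$, $\eta\le\gamma/4$ and $\mu\le\ell$,
\[
V(w')-V(w)\le-\eta\big(\|g\|+\ell r\big)+3\gamma E+2\ell\gamma^2.
\]
Divide by $\eta=\gamma/(4\kappa)$.
\end{proof}

\begin{proof}[Main proof of Theorem \ref{thm:utility}]
Every step has length at most $2\gamma$, so
\[
\|\nabla f(w_t;z_i)-\beta\nabla f(w_{t-1};z_i)\|\le2\ell\gamma+(1-\beta)G=2G/k.
\]
The clipping in line 3 is thus never active, and $q_t=\nabla L(w_t)-\beta\nabla L(w_{t-1})$. The error $e_t=v_t-\nabla L(w_t)$ then satisfies $e_t=\beta e_{t-1}+\xi_t$, that is,
\begin{equation}\label{eq:error}
e_t=-\beta^t\nabla L(w_0)+\sum_{j=1}^t\beta^{t-j}\xi_j.
\end{equation}
Since $\sum_{j\ge0}\beta^{2j}\le\sum_{j\ge0}\beta^j=k$, we get $\E\|e_t\|\le\beta^tG+\sigma\sqrt{2dk}$ and
\begin{equation}\label{eq:avg}
\frac1T\sum_{t=1}^T\E\|e_t\|\le\frac Gk+8G\rho\sqrt k.
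\end{equation}

Average Lemma \ref{lem:step} over $t=1,\dots,T$. The potential telescopes to at most $\Delta+G\Lambda$. With $\gamma T=Gk/(2\ell)$ and $2\ell\gamma=G/k$, this gives, for every realization of the noise,
\begin{equation}\label{eq:path}
\frac1T\sum_{t=1}^T\Big(\|\nabla\Phi(x_t)\|+\ell\|y_t-y^*(x_t)\|\Big)\le4\kappa\Big(\frac{2\ell(\Delta+G\Lambda)}{Gk}+\frac Gk+\frac3T\sum_{t=1}^T\|e_t\|\Big).
\end{equation}
By \eqref{eq:avg}, the expectation in the theorem is at most
\[
\kappa\Big(\frac{16G+8\ell\Lambda+8\ell\Delta/G}k+96\,G\rho\sqrt k\Big).
\]
If $\rho\le1$, then $\rho^{-2/3}\le k\le2\rho^{-2/3}$, and the claim follows from $16+96\sqrt2<152$. If $\rho>1$, every point satisfies the claimed bound, because $\|\nabla\Phi\|\le G$ and, by \eqref{eq:basic}, $\ell\|y-y^*(x)\|\le\kappa G$.
\end{proof}

\begin{remark}[High probability]
Theorem 6 of \citet{zhang2025} is phrased with a failure probability $\vartheta$, and that form also follows. By \eqref{eq:error}, $\frac1T\sum_t\|e_t\|$ is a $\sigma\sqrt k$-Lipschitz function of the standard Gaussian vector $(\xi_j/\sigma)_j$. By Gaussian concentration, it exceeds its mean by more than $\sigma\sqrt{2k\log(1/\vartheta)}$ with probability at most $\vartheta$. So by \eqref{eq:path}, with probability at least $1-\vartheta$, Theorem \ref{thm:utility} holds for the expectation over the output index alone, with an extra factor $1+\sqrt{\log(1/\vartheta)/d}$.
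\end{remark}

\begin{remark}\label{rem:M}
The stated assumptions of \citet{zhang2025} include $f\le M$ but not Assumption \ref{as:gap}. That case is covered too. Reverse the sign of the step in $x$ and take $V=-L$. Then \eqref{eq:expand} and \eqref{eq:x} hold with $-\nabla_xL$ in place of $2g-\nabla_xL$, and the same proof gives Theorem \ref{thm:utility} with $\Delta=M-L(w_0)$. This variant reaches stationarity by climbing $\Phi$, so it is of formal interest only.
\end{remark}

\subsection{Proof of Theorem \ref{thm:batch}}

\emph{Privacy.} On its batch, $q_t$ has sensitivity at most $4G/(km)$. With noise scale $4\sigma$, one round is $(\alpha,\alpha\tau_0)$-RDP on that batch for all $\alpha>1$, where
\[
\tau_0=\frac{n^2\epsilon^2}{64\lambda k^2m^2}\le\frac\epsilon{64\lambda}\le\frac1{64}.
\]
Lemma \ref{lem:sub} applies at $\alpha=1+2\lambda/\epsilon$, because $3\tau_0(2+\log_2\frac1{\tau_0})\le\frac38<\log\frac nm$ and $\alpha\le\frac{3\lambda}\epsilon<\frac1{4\tau_0}\log\frac nm$. The $k^2$ rounds together are therefore $(\alpha,\tau)$-RDP with
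\[
\tau=13k^2\Big(\frac mn\Big)^2\alpha\tau_0\le\frac{\alpha\epsilon^2}{4\lambda}.
\]
Conclude as in the proof of Theorem \ref{thm:privacy}.

\emph{Utility.} The clipping in line 3 is still inactive. Now $e_t=\beta e_{t-1}+\xi_t+\zeta_t$, where $\zeta_t$ is the sampling error of $q_t$. Given the past, $\zeta_t$ has mean zero and second moment at most $(2G/k)^2/m$. The $\zeta_t$ are thus orthogonal, and
\[
\E\Big\|\sum_{j\le t}\beta^{t-j}\zeta_j\Big\|\le\frac{2G}{\sqrt{km}}\le\frac{2G}k.
\]
So \eqref{eq:avg} holds with right side $3G/k+32G\rho\sqrt k$, which is at most four times its previous value. Inequality \eqref{eq:path} is unchanged, and the claim follows. \qed

\end{document}
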